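\documentclass[12pt]{llncs}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{xspace}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}

\newcommand{\PLS}{\ensuremath{\texttt{PLS}}\xspace}
\newcommand{\is}{\textsc{IS}\xspace}
\newcommand{\cf}{\textsc{Circuit\-Flip}\xspace}
\newcommand{\oepa}{\textsc{One\-Enemy\-Party\-Affiliation}\xspace}
\newcommand{\nioepa}{\textsc{One\-Enemy\-Party\-Affiliation*}\xspace}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\wire}[2]{\langle #1,#2\rangle}
\newtheorem{observation}[theorem]{Observation}

\title{A short proof that one-enemy party affiliation is PLS-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
We revisit the complexity of stability in symmetric additively-separable
hedonic games. Gairing and Savani proved that finding a stable outcome of a
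party affiliation game, with weights given in binary, is \PLS-complete even if
every player has at most one negative edge and is never indifferent. They
deduced that finding an individually stable outcome is \PLS-complete.
We give short proofs of both theorems, assuming only the \PLS-completeness of
\cf. Our reduction is one explicit quadratic polynomial. It lets a gate be
silent but never wrong, so no gadgets are needed to detect or repair errors.
The same polynomial shows that individual stability remains \PLS-complete when
at most $k$ coalitions are allowed, for every $k\ge3$. Gairing and Savani left
the cases $k=3$ and $k=4$ open.
\end{abstract}

\section{Introduction}

In a hedonic game, players split into coalitions and each player judges the
result by the company she is in. Bogomolnaia and Jackson~\cite{BJ02} showed that
symmetric additively-separable preferences always admit an outcome from which
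no single player wishes to move. Gairing and Savani~\cite{GS19} studied how hard
it is to find stable outcomes under various rules for moving. Their main
technical theorem concerns two-party games in which nobody has more than one
enemy, and its proof is a long reduction from \cf. This paper gives a much
shorter reduction from the same problem.

\subsection{The model}

A game is an undirected graph whose nodes are the players and whose edges have
nonzero integer weights, written in binary. The ends of a negative edge are
\emph{enemies}. An \emph{outcome} partitions the players into coalitions, and a
player's \emph{utility} is the total weight of her edges within her coalition.
We use two notions of stability.
\begin{itemize}
\item In a \emph{party affiliation game} there are two coalitions, possibly
empty, called parties. An outcome is \emph{stable} if no player can raise her
utility by changing party.
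\item In a \emph{hedonic game} a player may join any coalition or start a new
one. An outcome is \emph{individually stable} if no player can raise her utility
by moving to a coalition, possibly empty, that contains none of her enemies.
\end{itemize}
A move changes the total weight of the edges inside coalitions by exactly the
change in the mover's utility. This total is therefore a potential function.
With two parties it is a quadratic polynomial in the players' choices.

\subsection{An example}

Let $a,b,y\in\{0,1\}$ be the parties of three players, and suppose that the
potential contains the term $y\,(a+b-2)$ with a large positive weight. Both
products have positive sign, so the term creates no enemies. It forces $y=0$
unless $a=b=1$. If $a=b=1$, it leaves $y$ indifferent, and an arbitrarily light
term can then set $y$ either way. If $y=0$, it has no influence on $a$ or $b$.
We thus have an AND gate that never reports a false $1$, and that a weak signal
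can disconnect from its inputs. We build the whole circuit from such gates.

\subsection{Local search and the complexity class \PLS}

The class \PLS~\cite{JPY88} consists of the local optimisation problems for which
polynomial time suffices to produce a solution, to evaluate a solution, and to
find a better neighbour when there is one. A \PLS-reduction translates instances
forwards and local optima backwards, both in polynomial time.

In \cf we are given a Boolean circuit whose output on $v\in\{0,1\}^n$ is read as
a binary number $C(v)$. We seek an input $v$ such that no change of a single bit
increases $C(v)$. Johnson, Papadimitriou and Yannakakis~\cite{JPY88} proved that
\cf is \PLS-complete. This is the only result that our proofs assume.

\subsection{Computational problems}

We keep the names used in~\cite{GS19}. The problem \oepa asks for a stable
outcome of a party affiliation game in which every player has at most one enemy.
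Its restriction \nioepa has only instances in which no player, in any outcome, is
indifferent between the parties. The problem \is asks for an individually stable
outcome of a hedonic game. In $k$-\is, outcomes and moves must also respect a
limit of $k$ coalitions. The potential function places all these problems
in~\PLS, so only hardness needs proof.

\subsection{Our results}

We reprove that \oepa and \nioepa are \PLS-complete (Theorem~\ref{t:main}).
In the original proof every gate always holds a value, which may be wrong. Each
gate therefore comes with twelve auxiliary nodes, a chain of flags reports errors,
and further circuits watch the construction and decide when to repair or reset
it. In our proof a gate may hold no value at all, and in a local optimum it never
holds a wrong one. The checking gadgets, the flags and the supervising circuits
all disappear, together with their case analysis.

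We then show that \is, and $k$-\is for every $k\ge3$, are \PLS-complete even on
graphs with only three negative edges (Theorem~\ref{t:is}). The reduction
in~\cite{GS19} needs a second family of gadgets and five coalitions. Ours
reweights the graph that we already have and adds three nodes. Since $2$-\is is
solvable in polynomial time~\cite{GS19}, the complexity of $k$-\is is now known
for every~$k$.

\subsection{Related work}

The closest work is that of Gairing and Savani~\cite{GS19}, whose proof is the
only earlier one we know for the one-enemy theorem. It builds on reductions by
Krentel~\cite{Kre89}, Sch\"affer and Yannakakis~\cite{SY91}, and Els\"asser and
Tscheuschner~\cite{ET11}. Our overall plan comes from this line of work: two
copies of a circuit pass improved solutions to each other, weights decrease
geometrically along the circuit, and the losing copy is reset from its outputs
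backwards. We also use the supernodes of~\cite{GS19}.

Representing a bit by two signals that may both be off, with one element for each
row of a truth table, is a standard technique in asynchronous circuit
design~\cite{SF01}. Partially evaluated circuits also appear in the recent
\PLS-hardness proofs of Liao, Sotiraki and Zampetakis~\cite{LSZ26}, for problems
in which a successor circuit prescribes the move. In Section~\ref{sec:is} we
obtain negation from positive edges and a third coalition. That idea is present
in the auxiliary NOR gates of~\cite{GS19}, and is related to the gadget of
Dahlhaus et al.~\cite{DJPSY94} for three-terminal cuts.

\subsection{Outline of the paper}

Section~\ref{sec:poly} translates polynomials into games.
Section~\ref{sec:oepa} contains the reduction from \cf, and
Section~\ref{sec:is} applies it to individual stability.
Section~\ref{sec:open} lists two questions.

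\section{Quadratic polynomials and party affiliation}
\label{sec:poly}

Consider a polynomial with integer coefficients
\begin{equation}
\label{e:P}
P(\sigma)=c+\sum_{\{z,t\}\in E}w_{zt}\,\sigma_z\sigma_t+\sum_{z\in V}h_z\sigma_z ,
\qquad \sigma\in\{-1,+1\}^V .
\end{equation}
We call $(V,E,w)$ the \emph{graph of $P$}. A \emph{local maximum} is an
assignment at which no flip of one variable increases the value.

\begin{observation}
\label{o:poly}
If the negative edges in the graph of $P$ form a matching, then finding a local
maximum of $P$ reduces to \nioepa.
\end{observation}

\begin{proof}
Add to the graph two \emph{supernodes} $\oplus$ and $\ominus$, joined by an edge
of weight $-1-\sum_z|h_z|$. Join $z$ by an edge of weight $|h_z|$ to $\oplus$ if
$h_z>0$, and to $\ominus$ if $h_z<0$. Every node has at most one enemy. A stable
outcome separates the supernodes; call their parties $+1$ and $-1$, respectively,
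and let $\sigma_z$ be the party of $z$. The utility of $z$ in party $+1$ minus her
utility in party $-1$ is $h_z+\sum_t w_{zt}\sigma_t$, which is the coefficient of
$\sigma_z$ in $P$. So $\sigma$ is a local maximum.

To remove indifference, double all weights and attach a new leaf to every node by
an edge of weight $1$. The utilities of a player in the two parties add up to the
total weight of her edges, which is now odd, so they differ. A move that gained at
least $1$ before now gains at least $2-1$. Hence stable outcomes of the new game
restrict to stable outcomes of the old one.
\end{proof}

\section{Main result: \textnormal{\oepa} is \PLS-complete}
\label{sec:oepa}

\begin{theorem}
\label{t:main}
\oepa is \PLS-complete, and so is its restriction \nioepa.
\end{theorem}

\begin{proof}
Take an instance $C$ of \cf. Let $\nxt(v)$ be the first better neighbour of $v$,
or $v$ itself if there is none. It suffices to find $v$ with
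$C(\nxt(v))\le C(v)$.

In polynomial time, build a circuit of two-input NOR gates that has input $v$ and
contains
\begin{itemize}
\item gates $f_0,f_1,\dots$, where $f_j$ outputs the bit of $C(v)$ of value $2^j$;
\item distinct gates $g_{i\alpha}$ for $i\in[n]$ and $\alpha\in\{0,1\}$, where
$g_{i\alpha}$ outputs $1$ exactly when $\nxt(v)_i=\alpha$.
\end{itemize}
By appending double negations we may assume that no $g_{i\alpha}$ feeds another
gate or reads an input directly; this matters only in Section~\ref{sec:is}.
Identify the gates with $1,\dots,N$ so that every gate reads only inputs and
larger gates. A \emph{wire} is an input or a gate.

\paragraph{Variables.}
We define a quadratic polynomial $\Phi$ in $0/1$ variables, and say that a
variable is \emph{on} if it is $1$ and \emph{off} otherwise. The variables form
two copies. For all $i\in[n]$, $\alpha,\beta\in\{0,1\}$ and gates $g$, each copy has
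\begin{center}
\begin{tabular}{l@{\qquad}l}
$x_{i\alpha}$ & ``input $i$ has value $\alpha$'',\\
$y_{g\alpha\beta}$ & ``gate $g$ reads the values $\alpha,\beta$'',\\
$u_{i\alpha}$ & ``value $\alpha$ is offered to input $i$'',\\
$m_{i\alpha}$ & ``that offer is accepted'',\\
$s$ & ``this copy is selected''.
\end{tabular}
\end{center}
When we discuss one copy, a prime refers to the other. The copies share a single
\emph{selector} variable, in that $s'=1-s$. All other variables are independent.

The claim that wire $a$ has value $\alpha$ is expressed by a sum $\wire a\alpha$.
If $a$ is input $i$, then $\wire a\alpha=x_{i\alpha}$. For a gate $g$ we follow the
truth table of NOR:
\[
\wire g1=y_{g00},\qquad \wire g0=y_{g01}+y_{g10}+y_{g11}.
\]
We write $o_{i\alpha}$ for the single $y$-variable $\wire{g_{i\alpha}}1$, and we put
$M=\sum_{i,\alpha}m_{i\alpha}$.

\paragraph{Terms.}
Let $\Phi$ be the sum of the following terms, over both copies and all indices.
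In type~2, $a$ and $b$ are the wires that $g$ reads.
\begin{align*}
&\text{Type 1: One value per input}
 && -K^{N+5}\,x_{i0}\,x_{i1}\\
&\text{Type 2: Gates}
 && K^{g+4}\,y_{g\alpha\beta}\,\bigl(\wire a\alpha+\wire b\beta-2\bigr)\\
&\text{Type 3: Compare values}
 && K^{4}\,2^j\,s\,\wire{f_j}1\\
&\text{Type 4: Make offers}
 && K^{3}\,\bigl(o_{i\alpha}(u'_{i\alpha}+s-1)+u_{i\alpha}(s-\tfrac12)\bigr)\\
&\text{Type 5: Follow offers}
 && K^{2}\,x_{i\alpha}\,(u_{i\alpha}-\tfrac12)\\
&\text{Type 6: Record acceptance}
 && K\,m_{i\alpha}\,(u_{i\alpha}+x_{i\alpha}-\tfrac32)\\
&\text{Type 7: Switch gates on or off}
 && y_{g\alpha\beta}\,(M-n+\tfrac12)
\end{align*}
The intended behaviour is as follows. The selected copy computes $\nxt(v)$ and
offers it to the other copy. If that copy holds a different input, its gates switch
off, which frees its inputs to accept. Its gates then switch on again, and the
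selector compares the two values.

To choose $K$, delete the powers of $K$, multiply out each term, and let $R$ be the
sum of the absolute values of all coefficients. Put $K=2R+1$. All coefficients of
$\Phi$ then have polynomially many bits. A flip changes $\Phi$ by
$\sum_\ell c_\ell K^\ell$, where $c_\ell$ comes from the terms with factor
$K^\ell$. Each $c_\ell$ is a multiple of $\frac12$, and
$\sum_\ell|c_\ell|\le R<K/2$. Hence \emph{the highest power of $K$ with a nonzero
contribution determines the sign of the change}.

\medskip
Fix a local maximum of $\Phi$. The \emph{gain} of a variable other than the selector
is the value of $\Phi$ with that variable on, minus the value with it off. Variables
with positive gain are on, and variables with negative gain are off. The next three
lemmas hold for either copy.

\begin{lemma}
\label{l:basic}
For all $i$ and $\alpha$:\\
(a) $x_{i0}$ and $x_{i1}$ are not both on.\\
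(b) $u_{i\alpha}=o'_{i\alpha}\vee s$ and $m_{i\alpha}=u_{i\alpha}\wedge x_{i\alpha}$.\\
(c) If $u_{i\alpha}$ is on, then $x_{i0}$ or $x_{i1}$ is on.\\
(d) If $u_{i\alpha}$ and all $y$-variables of the copy are off, then $x_{i\alpha}$ is off.
\end{lemma}

\begin{proof}
Type 1 gives (a). The leading contributions to the gains of $u_{i\alpha}$ and
$m_{i\alpha}$ are $K^3(o'_{i\alpha}+s-\frac12)$ and
$K(u_{i\alpha}+x_{i\alpha}-\frac32)$, which gives (b).
The variable $x_{i\alpha}$ occurs only in types 1, 2, 5 and 6. If (c) failed, the
contributions of types 1, 2 and 5 to its gain would be zero, nonnegative and
positive, so it would be on after all. In (d) they are nonpositive, zero and negative.
\end{proof}

Define the \emph{input} $v$ of a copy by $v_i=x_{i1}$. Call $x_{i\alpha}$
\emph{correct} if $\alpha=v_i$, and call $y_{g\alpha\beta}$ \emph{correct} if $g$
reads $\alpha,\beta$ when the circuit is evaluated on $v$. The other $x$- and
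$y$-variables are \emph{incorrect}. Each wire $a$ has exactly one correct variable,
and it lies in the sum $\wire a\alpha$ for which $\alpha$ is the true value of~$a$.

\begin{lemma}
\label{l:sound}
Every incorrect variable is off.
\end{lemma}

\begin{proof}
For $x$-variables this follows from Lemma~\ref{l:basic}(a). Suppose that an incorrect
$y_{g\alpha\beta}$ is on, with $g$ as large as possible. The wires $a,b$ read by $g$
have no incorrect variable on. So $\wire a\alpha$ and $\wire b\beta$ are at most $1$,
and one of them is $0$ because $\alpha$ or $\beta$ is the wrong value. The variable's
own type 2 term thus contributes at most $-K^{g+4}$ to its gain. All its other
occurrences carry lower powers of $K$, so the gain is negative, a contradiction.
\end{proof}

\begin{lemma}
\label{l:switch}
(a) If $M\ge n$, then every correct variable is on.\\
(b) If $M<n$ and $s=0$, then every $y$-variable is off.
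\end{lemma}

\begin{proof}
The only $y$-variables in type 4 are the $o_{i\alpha}$, and this type contributes
$K^3(u'_{i\alpha}-s')$ to their gain. By Lemma~\ref{l:basic}(b) for the other copy,
the contribution is nonnegative, and it is zero when $s=0$.

(a) Since $m_{i\alpha}\le x_{i\alpha}$, at least $n$ of the $x$-variables are on. By
Lemma~\ref{l:sound} they are the $n$ correct ones. Suppose that a correct
$y_{g\alpha\beta}$ is off, with $g$ as large as possible. Then
$\wire a\alpha=\wire b\beta=1$, so its own type 2 term contributes zero to its gain.
The gates that read $g$, and types 3 and 4, contribute nonnegative amounts. Type 7
contributes a positive amount, a contradiction.

(b) Suppose that some $y_{g\alpha\beta}$ is on, with $g$ as small as possible. By
Lemma~\ref{l:sound}, its own type 2 term contributes at most zero to its gain. The
gates that read $g$ have all their variables off and contribute zero. So do types 3
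and 4, because $s=0$. Type 7 contributes a negative amount, a contradiction.
\end{proof}

We return to the theorem. From now on the unprimed copy is the one with $s=1$.
Let $v$ and $v'$ be the inputs of the two copies.

\paragraph{The selected copy computes.}
By Lemma~\ref{l:basic}(b) all $u_{i\alpha}$ are on, so parts (b) and (c) give
$M\ge n$. By Lemmas~\ref{l:sound} and~\ref{l:switch}(a), the $x$- and $y$-variables
that are on in this copy are exactly the correct ones. As $s'=0$, we have
$u'_{i\alpha}=o_{i\alpha}$. Thus $u'_{i\alpha}$ is on exactly when $\alpha=\nxt(v)_i$.

\paragraph{The other copy computes on $\nxt(v)$.}
Suppose that $M'<n$. By Lemma~\ref{l:switch}(b) all $y'$-variables are off. For each
$i$ and $\alpha=\nxt(v)_i$, Lemma~\ref{l:basic}(d) shows that $x'_{i,1-\alpha}$ is off,
then (c) that $x'_{i\alpha}$ is on, and then (b) that $m'_{i\alpha}$ is on. This
contradicts $M'<n$. So $M'\ge n$. All $n$ offers are therefore accepted, which means
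that $v'=\nxt(v)$. By Lemmas~\ref{l:sound} and~\ref{l:switch}(a), this copy too has its
correct variables on and its incorrect variables off.

\paragraph{The selector compares.}
The type 3 terms now add up to $K^4\bigl(s\,C(v)+s'\,C(\nxt(v))\bigr)$, and the selector
occurs in no heavier term. Flipping it does not increase $\Phi$, so
$C(\nxt(v))\le C(v)$. Hence $v$ solves the \cf instance.

\paragraph{Each player has at most one enemy.}
Multiply out the seven types as written. Every product has a positive coefficient and
two distinct factors from the same copy, except for
\[
-x_{i0}\,x_{i1}\qquad\text{and}\qquad o_{i\alpha}\,u'_{i\alpha}.
\]
Substitute $z=(1+\sigma_z)/2$ for the variables of the first copy and
$z=(1-\sigma_z)/2$ for those of the second. Since $s'=1-s$, one sign $\sigma_s$ serves
for the selector in both copies. Then $P=4\Phi$ has the form~\eqref{e:P}. Products
within a copy keep their sign and products between copies change sign, so the negative
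edges are exactly the exceptional pairs above. These pairs are disjoint, and
Observation~\ref{o:poly} finishes the reduction.
\end{proof}

\section{Individual stability}
\label{sec:is}

A third coalition lets us make every edge of the graph just constructed positive. Its
players then have no enemies, and none of their moves can be vetoed.

\begin{theorem}
\label{t:is}
\is is \PLS-complete, and so is $k$-\is for every $k\ge3$. This holds even for graphs
with only three negative edges.
\end{theorem}

\begin{proof}
Let $P$ be the polynomial from the proof of Theorem~\ref{t:main}, with graph $(V,E,w)$.
It suffices to find a local maximum of $P$. Let $Y$ consist of all nodes
$x_{i0},u_{i0},o_{i1}$ and $Z$ of all nodes $x_{i1},u_{i1},o_{i0}$, from both copies.
Let $X$ be the rest of $V$. By our assumption on the gates $g_{i\alpha}$, the only
positive edges inside $Y\cup Z$ are the edges $\{x_{i\alpha},u_{i\alpha}\}$. So an edge
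is negative if and only if it joins $Y$ to $Z$.

Give each node $z$ a colour that depends on its class and its sign:
\begin{center}
\begin{tabular}{c@{\quad}|@{\quad}c@{\quad}c@{\quad}c}
 & $X$ & $Y$ & $Z$\\ \hline
$\sigma_z=+1$ & 1 & 1 & 2\\
$\sigma_z=-1$ & 0 & 2 & 0
\end{tabular}
\end{center}
For $z,t$ in one class, the indicator that they have equal colours is
$\frac12(1+\sigma_z\sigma_t)$. For $(z,t)$ in $X\times Y$, $X\times Z$ and $Y\times Z$
it is, respectively,
\[
\tfrac14(1+\sigma_z)(1+\sigma_t),\qquad
\tfrac14(1-\sigma_z)(1-\sigma_t),\qquad
\tfrac14(1-\sigma_z)(1+\sigma_t).
\]
On every edge the coefficient of $\sigma_z\sigma_t$ has the sign of $w_{zt}$. Give the
edge the new weight $2|w_{zt}|$ if it lies within a class, and $4|w_{zt}|$ otherwise.
Up to an additive constant, the monochromatic edges then have total weight
$P(\sigma)-\sum_z d_z\sigma_z$, with integers $d_z$ that can be read off from these
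formulas.

Add supernodes $0,1,2$, one for each colour, and choose an integer
$L>4\sum_{e}|w_e|+\max_z|d_z|$. Join each $z\in V$ to the supernodes of its two possible
colours, with weight $L+d_z$ for the sign $+1$ and $L-d_z$ for the sign $-1$. Finally,
join each pair of supernodes by a negative edge that outweighs all positive edges together.

Consider an individually stable outcome. If two supernodes were together, at most two
coalitions would contain supernodes. As at least three coalitions are allowed, one of
these two supernodes could move to an existing or new coalition without a supernode. It
has no enemy there, and its utility would rise from negative to nonnegative. So the
supernodes are in different coalitions.

A player $z\in V$ has no enemies, so by the choice of $L$ she is with one of her two
supernodes. The outcome is therefore the colouring given by some $\sigma$. For all
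outcomes of this form, the total weight inside coalitions is $P(\sigma)$ plus a fixed
constant. No player gains by moving to her other supernode, so $\sigma$ is a local
maximum of~$P$.
\end{proof}

\section{Open problems}
\label{sec:open}

Our graphs have unbounded degree, for instance at the selector and at the variables
$m_{i\alpha}$. Local max-cut is \PLS-complete for maximum degree five~\cite{ET11}, and
we ask whether silent gates can shorten that proof as well. Our argument also uses only
the local maxima of $\Phi$, and we have not examined the improving paths that lead to
them. It would be useful to know whether a reduction of this size can be made tight in
the sense of~\cite{SY91}.

\begin{thebibliography}{9}

\bibitem{BJ02}
A.~Bogomolnaia and M.~O. Jackson.
The stability of hedonic coalition structures.
\emph{Games and Economic Behavior}, 38(2):201--230, 2002.

\bibitem{DJPSY94}
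E.~Dahlhaus, D.~S. Johnson, C.~H. Papadimitriou, P.~D. Seymour, and M.~Yannakakis.
The complexity of multiterminal cuts.
\emph{SIAM Journal on Computing}, 23(4):864--894, 1994.

\bibitem{ET11}
R.~Els\"asser and T.~Tscheuschner.
Settling the complexity of local max-cut (almost) completely.
In \emph{Proc.\ ICALP}, 2011. arXiv:1004.5329.

\bibitem{GS19}
M.~Gairing and R.~Savani.
Computing stable outcomes in symmetric additively separable hedonic games.
\emph{Mathematics of Operations Research}, 44(3):1101--1121, 2019. arXiv:1509.05322.

\bibitem{JPY88}
D.~S. Johnson, C.~H. Papadimitriou, and M.~Yannakakis.
How easy is local search?
\emph{Journal of Computer and System Sciences}, 37(1):79--100, 1988.

\bibitem{Kre89}
M.~W. Krentel.
Structure in locally optimal solutions.
In \emph{Proc.\ FOCS}, pages 216--221, 1989.

\bibitem{LSZ26}
Z.~Liao, K.~Sotiraki, and M.~Zampetakis.
On the complexity of low-depth total search problems.
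arXiv:2612.13413, 2026.

\bibitem{SY91}
A.~A. Sch\"affer and M.~Yannakakis.
Simple local search problems that are hard to solve.
\emph{SIAM Journal on Computing}, 20(1):56--87, 1991.

\bibitem{SF01}
J.~Spars{\o} and S.~Furber, editors.
\emph{Principles of Asynchronous Circuit Design: A Systems Perspective}.
Kluwer, 2001.

\end{thebibliography}

\end{document}
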